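# A short proof of optimality for the multi-destination A\* algorithm

Claude

*Autonomous unpublished manuscript*

*Keywords:* Steiner bi-objective shortest path problem; A\* algorithm; labeling algorithms

**Abstract.** The multi-destination A\* algorithm of Ben Ticha, Absi, Feillet and Quilliot computes a minimal complete set of efficient paths from a source to each terminal of a directed graph with two weights per arc. We give a short, self-contained proof of this theorem, for nonnegative weights and terminals reachable from the source. The proof is one induction along a fixed path, applied to the labels that remain when the algorithm stops. It needs neither the Principle of Optimality nor an exchange argument for paths of equal cost, and it never uses the order in which labels are selected.

## 1. Introduction

In vehicle routing on a road network, the shortest way between two customers need not be the fastest. An exact model may therefore have to keep every non-dominated trade-off between distance and time. Ben Ticha et al. (2021) called the computation of these trade-offs the Steiner Bi-objective Shortest Path Problem (Steiner BSPP). They solved it with the multi-destination A\* algorithm (MDA\*), which searches towards all terminals at once and stops at a precomputed threshold. Their main result, Theorem 1 of their paper, states that this algorithm is exact.

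Their proof supposes that an efficient path is missing and examines how it could have been lost. We ask instead whether a given path, efficient or not, is matched or beaten by a stored label. This property passes directly from one prefix of the path to the next, and dominated labels and ties no longer need separate treatment. This note provides:

- A simpler proof of the full theorem, for nonnegative weights and reachable terminals. It includes termination and the efficiency of the returned paths, which the original proof leaves implicit.
- A proof, by the same argument, that the time-window variant of MDA\* finds the feasible efficient paths.

The running-time bound of Ben Ticha et al. (2021) is a separate statement and is not considered here.

Section 2 discusses earlier work and Section 3 sets the notation. The algorithm and the proof are in Section 4. Section 5 deals with time windows.

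## 2. Literature review

MDA\* combines two lines of work:

- Labeling algorithms for several objectives (Hansen, 1980; Martins, 1984) keep a list of mutually non-dominated paths at each node.
- A\* search (Hart et al., 1968) ranks partial paths by a lower bound on their completions. Stern et al. (2021) study how to combine such bounds for several destinations, with one objective.

The only proof for MDA\* that we know of is the original one. Like the analysis of Guerriero and Musmanno (2001), it relies on the Principle of Optimality, which says that subpaths of efficient paths are efficient. For a related one-to-one algorithm, Maristany de las Casas et al. (2021) also use this principle, after proving that labels are extracted in lexicographic order and that every extracted label is efficient.

The technique we use is classical. Checking final labels arc by arc along an arbitrary path is the standard proof of the shortest path optimality conditions (Ahuja et al., 1993, Chapter 5). Bertsekas (2005, Section 2.3) treats label correcting with a cut-off, for one objective.

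Two recent multi-objective proofs are close in spirit. Marica et al. (2026) use induction on the number of arcs, and replace a dominated prefix by a better one in a separate case. Xu et al. (2026) combine an invariant on the stored lists with an induction along a path, without a global selection order. Both concern other algorithms, which do not have the stopping rule of MDA\*. Our contribution is to show that this kind of argument, with the key estimate of Ben Ticha et al. (2021), proves their theorem and makes the rest of their proof unnecessary.

## 3. Problem definition, notation and basic properties

### 3.1. Problem definition

Let $G=(V,A)$ be a finite directed graph in which each arc has a nonnegative distance and a nonnegative travel time. (The original paper takes them positive.) A path $P$ may repeat nodes. We write $d(P)$ for its total distance, $t(P)$ for its total time and $last(P)$ for its last node. Its *cost vector* is $(d(P),t(P))$.

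We fix a source $v_0$ and a nonempty set $T\subseteq V$ of terminals. The Steiner BSPP is solved by taking each terminal in turn as the source. We assume that all terminals are reachable from $v_0$. This is needed to define the algorithm, and an unreachable terminal can be dropped since its solution set is empty.

**Definition 1.** *Covering and dominance.* Let $P$ and $Q$ be paths from $v_0$ to the same node. Then $Q$ *covers* $P$ if $d(Q)\le d(P)$ and $t(Q)\le t(P)$. It *dominates* $P$ if, in addition, the two cost vectors differ.

**Definition 2.** *Minimal complete set.* A path is *efficient* if no path dominates it. A set of efficient paths from $v_0$ to $s$ is *complete* if it realizes the cost vector of every efficient path from $v_0$ to $s$. It is *minimal* if it realizes each of them only once.

### 3.2. Additional notation and basic properties

Covering is reflexive and transitive. It is also preserved when the same arc is appended to both paths.

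Let $d^{min}(u,v)$ and $t^{min}(u,v)$ be the least distance and the least time of a path from $u$ to $v$, or $+\infty$ if there is no such path. For $s\in T$, let $F_s$ be a fastest path from $v_0$ to $s$, with ties broken by distance, and put $d^{max}(v_0,s)=d(F_s)$.

## 4. Solution algorithm

### 4.1. The multi-destination A\* algorithm

We identify a label with the path from $v_0$ that it represents. The *key* of a label $L$ and the stopping threshold are

$$K(L)=\min_{s\in T}\big(d(L)+d^{min}(last(L),s)-d^{min}(v_0,s)\big),$$

$$K^{max}=\max_{s\in T}\big(d^{max}(v_0,s)-d^{min}(v_0,s)\big).$$

The algorithm keeps a queue $allLabels$ and a list $Labels[v]$ for each node $v$, all initially empty.

**Algorithm 1** MDA\* (Ben Ticha et al., 2021)

```
1: generate the path (v0); add it to Labels[v0] and to allLabels
2: while allLabels contains a label of key at most K^max do
3:     extract from allLabels a label L of minimum key
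4:     for all arcs (last(L), v) do
5:         generate L' by appending this arc to L
6:         if no label in Labels[v] covers L' then
7:             delete from Labels[v] and allLabels all labels covered by L'
8:             add L' to Labels[v] and to allLabels
9: return Labels[s] for all s in T
```

This is Algorithm 2 of the original paper, with "dominates or is equal to" written as "covers". We have made explicit that the loop stops on an empty queue and that all newly dominated labels are deleted, as described in Section 4.3 of that paper.

A label is *stored* if it currently belongs to some list $Labels[v]$. It is *extended* when Lines 4–8 are run on it.

### 4.2. Proof of optimality

**Theorem 1.** *Suppose that arc weights are nonnegative and that all terminals are reachable from $v_0$. However ties are broken, MDA\* terminates and returns, for each $s\in T$, a minimal complete set of efficient paths from $v_0$ to $s$.*

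**Proof.** *Step 1: invariants and termination.* The following statements hold after Line 1 and after each pass through Lines 5–8:

(a) no stored label covers another stored label;

(b) every path generated so far is covered by a stored label.

Indeed, a new path is either already covered and rejected, or it is stored in place of all the labels that it covers.

By (b), Line 6 rejects any path generated before. It also rejects a path that returns to a node, since its prefix up to the earlier visit has been generated and covers it. So only elementary paths enter the queue, each at most once, and the algorithm terminates.

From now on, "stored" refers to the final lists. A stored label of key at most $K^{max}$ has been extended, because it entered the queue, was not deleted, and is no longer in the queue by Line 2.

*Step 2: every path $P$ from $v_0$ to a terminal $s$ is covered by a stored label.* We may assume that $d(P)\le d^{max}(v_0,s)$. Otherwise the fastest path $F_s$ covers $P$, and it suffices to treat $F_s$.

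We show by induction that every prefix of $P$ is covered by a stored label. For the prefix $(v_0)$, this is (b). Suppose that a stored label $L$ covers a proper prefix of $P$. Following $L$ and then the rest of $P$ reaches $s$ within distance $d(P)$, so

$$K(L)\le d(P)-d^{min}(v_0,s)\le K^{max}.$$

Hence $L$ has been extended. Its extension along the next arc of $P$ covers the next prefix, and by (b) so does a stored label.

*Step 3: conclusion.* If a path dominated some $L\in Labels[s]$, then so would the stored label that covers this path, contrary to (a). Thus the paths in $Labels[s]$ are efficient. A label that covers an efficient path has the same cost vector, so the set is complete by Step 2. It is minimal by (a). □

### 4.3. Comparison with the original proof

The original proof has four ingredients:

1. the Principle of Optimality, to show that no prefix of the missing path is dominated;
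2. a distinction between losing the path at the stopping test and losing it to a label of equal cost;
3. in the second case, a repeated exchange of prefixes, which changes the path under study until the first case occurs;
4. an estimate of the key, from the bound $d(P)\le d^{max}(v_0,s)$ for efficient paths.

Only the estimate remains, as the displayed line of Step 2. The first three ingredients are replaced by an induction in which $P$ stays fixed. We never need to know whether a prefix of $P$ was generated, rejected or deleted, or whether the label that covers it is efficient. Step 2 alone reproves completeness, given (b) and the last observation of Step 1. The other parts supply minimality and the two points that were left implicit.

The proof also does not use the choice of a *minimum* key in Line 3. Theorem 1 therefore holds for any selection rule, as long as the test in Line 2 is kept.

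## 5. Steiner BSPP with time windows

Suppose that one leaves $v_0$ at time $e_{v_0}$ and that each terminal $s$ has a deadline $l_s$. A path $P$ from $v_0$ to $s$ is *feasible* if $e_{v_0}+t(P)\le l_s$. Let $T^+$ be the set of terminals that admit a feasible path.

Ben Ticha et al. (2021, Section 5) propose to replace $T$ by $T^+$ in the key and in the threshold, and to delete every node $u$ such that

$$e_{v_0}+t^{min}(v_0,u)+t^{min}(u,s)>l_s\quad\text{for all } s\in T^+.$$

We take all precomputed values in the original graph.

**Corollary 1.** *Suppose that arc weights are nonnegative and that $T^+$ is nonempty. Then this variant terminates. For each $s\in T^+$, the feasible labels in $Labels[s]$ form a minimal complete set of efficient paths for the problem restricted to feasible paths.*

**Proof.** A feasible path contains no deleted node. In particular $v_0$ is kept, and Step 1 is unchanged. For $s\in T^+$, the fastest path $F_s$ is feasible, so Step 2 applies to every feasible path to $s$. A label that covers a feasible path is itself feasible. Step 3 therefore applies with all paths and labels restricted to feasible ones. □

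## 6. Conclusion

The exactness of MDA\* comes from two facts. A generated path stays covered by a stored label. A stored label that can still reach a terminal $s$ within distance $d^{max}(v_0,s)$ is extended before the search stops. One induction along a path combines them, and the same induction handles the time-window variant.
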